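# HOW MANY HUBS CAN A GNN GRADIENT TOLERATE? THE SHARP CUT MODULUS OF TASK-CONDITIONED EDGE SENSITIVITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Is the derivative of a graph neural network's loss with respect to its edges still stable when the graph is sparse and has hubs? Anonymous (2026) proved that this sensitivity field is Lipschitz in cut distance for kernels with values in $[0,1]$. Rescaled sparse graphs violate that bound, and heavy-tailed populations also have unbounded degrees.

We determine the worst-case modulus of continuity for every degree distribution, up to constants independent of the distribution. At depth $L\ge2$, with degrees bounded in $L^q$ and $q>L-1$, the optimal Hölder exponent is $(1-1/q)^L(1-(L-1)/q)$. For $q\le L-1$ there is no uniform modulus. Bounded degrees give Lipschitz stability without any bound on the kernel.

We also determine the worst-case Bernoulli sampling rate in the degree scale $\kappa$, with no logarithmic factors. It has three regimes and equals $\kappa^{-1/2}$ exactly when $q\ge2L-3/2$. One scalar tanh network attains all the lower bounds.

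## 1 Introduction

The sensitivity field $S_W(u,v)$ of Anonymous (2026) is the first-order gain from adding weight between population locations $u$ and $v$. The main theorem of that paper makes $S_W$ Lipschitz from cut distance to $L^1$, which gives an $O(n^{-1/2})$ error on dense Bernoulli graphs. The proof uses $0\le W\le1$ at every layer, and sparse graphs are left open.

Without that bound, hubs affect the two passes differently. In the forward pass the activation caps each error, but a small set of hubs can pass its error to a much larger set, which may contain further hubs. The backward pass is linear and has no cap. An error that has reached a hub can be multiplied by its degree $L-1$ times.

These two effects account for the whole worst case. Let $\gamma\ge1$ bound the degrees, listed in decreasing order, and put $\Lambda_j(a)=\int_0^{a\wedge1}\gamma^j$. Our main theorem shows that the largest change in the field at a small distance $\varepsilon$ has order

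$$\Lambda_{L-1}\big(\underbrace{\Lambda_1\circ\cdots\circ\Lambda_1}_{L\text{ times}}(\varepsilon)\big).\tag{1}$$

Each inner map enlarges the affected set, and the outer map measures backward amplification on that set. The upper bound for $\gamma\equiv1$ contains the earlier theorem.

Random edge noise is spread across the population, so inserting its cut norm into the deterministic modulus loses a power. A second theorem finds the correct sampling exponent.

## 2 Related Work

**Stability of message passing.** Levie (2023) and Rauchwerger & Levie (2025) prove cut-Lipschitz bounds for forward computation on bounded kernels. Le & Jegelka (2023) and Amran et al. (2026) reach sparse graphs through graphops. The latter obtain Lipschitz continuity in the action metric for bounded degrees, and Hölder continuity for a wider class of operators. These results concern the forward pass.

**Derivatives on large graphs.** Our closest predecessor is Anonymous (2026). The model, the formula for $S_W$, and the order of the argument (states, readout, adjoints, field) come from that paper. Yan et al. (2026), building on Keriven et al. (2020), treat degree-normalized neural ODEs on sparse samples of bounded graphons. They obtain a forward rate $\kappa^{-1/2}$ up to logarithms, together with bounds for adjoints and parameter gradients.

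**Unbounded kernels and walks.** Borgs et al. (2019) develop $L^p$ graphons and prove a counting lemma by truncation. We also truncate, but assume moments only of the degrees. This matters because every $L^p$ norm with $p>1$ of a rescaled sparse adjacency matrix diverges. Our walk estimate localizes the classical bound of walk counts by degree powers (Hoffman, 1967; Sidorenko, 1994), using the Markov-chain viewpoint of Levin & Peres (2017). Symmetrization is a standard way to bound random cut-type norms (Gittens & Tropp, 2009). Here it must handle weights that depend on the sampled graph.

## 3 From a Sparse Graph to an Unbounded Kernel

**Kernels and degrees.** A graph on $n$ nodes at density scale $\rho$ is represented by the step kernel of its adjacency matrix divided by $\rho$. For a symmetric integrable kernel $W$, write

$$T_Wf(u)=\int_0^1W(u,v)f(v)\,dv,\qquad d_W=T_W1,\qquad D_Wf=T_Wf-d_Wf.$$

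Throughout, $k=L-1$. We call $W$ *admissible* if $W\ge0$ and $d_W\in L^{\max(k,1)}$. The kernel of every finite graph is admissible.

**Network and task.** An instance $\mathcal Z=(W,x,y,m)$ consists of a kernel, an input $x:[0,1]\to\mathbb R^F$, a vector-valued target $y$, and a mask $0\le m\le1$ of mass $\bar m$. The states are

$$h^0=x,\qquad z^\ell=B_0h^\ell+B_1D_Wh^\ell+\beta,\qquad h^{\ell+1}=(1-\tau)h^\ell+\tau\sigma(z^\ell).$$

The loss is

$$\Phi(W)=\min_R\Big\{\frac1{2\bar m}\int m|Rh^L-y|^2+\frac\mu2\|R\|_{\rm Frob}^2\Big\}.$$

Its minimizer is $R=C_{yh}(C_h+\mu I)^{-1}$, where $C_{yh}=\bar m^{-1}\int m\,y(h^L)^\top$ and $C_h=\bar m^{-1}\int m\,h^L(h^L)^\top$.

**Standing assumptions.** We keep the hypotheses of Anonymous (2026) except the bound on $W$. Inputs and targets have a common bound, $\bar m\ge m_{\min}>0$, $\sigma\in C_b^2$, $0<\tau\le1$, and $\mu>0$. Instances share population coordinates and feature parameters. By *model data* we mean these bounds, the parameters, the dimensions, and $L$.

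## 4 The Task Derivative in the Presence of Hubs

Put $G_\ell=D\sigma(z^\ell)^\top$ and $p^L=(m/\bar m)R^\top(Rh^L-y)$. Define

$$r^\ell=B_1^\top G_\ell p^{\ell+1}\quad(0\le\ell\le k),$$

$$p^\ell=(1-\tau)p^{\ell+1}+\tau B_0^\top G_\ell p^{\ell+1}+\tau D_Wr^\ell\quad(1\le\ell\le k),$$

$$S_{\mathcal Z}(u,v)=\frac\tau2\sum_{\ell=0}^k[h^\ell(u)-h^\ell(v)]^\top[r^\ell(u)-r^\ell(v)].\tag{2}$$

We write $S_W$ when the signals are fixed.

**Proposition 1 (The field remains the derivative).** *If $W$ is admissible, then $S_W\in L^1$. For every bounded symmetric $V$,*
$$\tfrac d{dt}\Phi(W+tV)\big|_{t=0}=-\langle S_W,V\rangle.$$

**Why $L-1$ moments appear.** The signal $r^0$ results from $k$ applications of $D_W$, each of which includes multiplication by $-d_W$. It can therefore be as large as $d_W^k$, although all forward states are bounded.

## 5 Population Stability

### 5.1 The modulus for an arbitrary degree profile

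We use the cut norm $\|Q\|_\square=\sup_{|a|,|b|\le1}|\iint Q(u,v)a(u)b(v)|$. For two instances, set

$$\varepsilon_x=\|x-\tilde x\|_1,\qquad\varepsilon_W=\|W-\tilde W\|_\square,\qquad\varepsilon_y=\|y-\tilde y\|_1+\|m-\tilde m\|_1.$$

Their sum is the distance $d_{\square,1}$.

A *profile* is a nonincreasing integrable function $\gamma:(0,1]\to[1,\infty)$. Let $\mathcal K_\gamma$ consist of the admissible kernels with $|\{d_W>t\}|\le|\{\gamma>t\}|$ for all $t$. Any two admissible kernels lie in a common class: take $\gamma=\max(1,d_W^*,d_{\tilde W}^*)$, where $*$ denotes decreasing rearrangement. Define

$$\Lambda_j(a)=\int_0^{a\wedge1}\gamma^j,\qquad\omega_j=\Lambda_k\circ\Lambda_1^{\circ j}.$$

**Theorem 2 (Sharp cut modulus).**

*(a) There is a constant $C$, depending only on the model data, such that for every profile $\gamma$ and all instances with $W,\tilde W\in\mathcal K_\gamma$,*

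$$\boxed{\|S_{\mathcal Z}-S_{\tilde{\mathcal Z}}\|_1\le C\big[\omega_L(\varepsilon_x)+\omega_{L-1}(\varepsilon_W)+\omega_0(\varepsilon_y)\big].}\tag{3}$$

*(b) Let $L\ge2$ and use the network of Section 6.1. There is $c_L>0$ such that the following holds for every $\gamma$ and all $0<\varepsilon\le\varepsilon_0(\gamma,L)$. With kernels in $\mathcal K_\gamma$, the supremum of the left side of (3) is*

- *at least $c_L\,\omega_L(\varepsilon)$ over pairs that differ only in the input, with $\varepsilon_x\le\varepsilon$;*
- *at least $c_L\,\omega_{L-1}(\varepsilon)$ over pairs that differ only in the kernel, with $\varepsilon_W\le\varepsilon$.*

*Both suprema are infinite if $\gamma\notin L^{L-1}$.*

Thus the worst-case modulus in $d_{\square,1}$ has order $\omega_L$. The table evaluates it for $L\ge2$, using

$$\theta_j(q)=(1-1/q)^j(1-k/q).$$

| Degree tail | Profile $\gamma(s)$ | Order of $\omega_L(\varepsilon)$ as $\varepsilon\to0$ |
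|---|---|---|
| Bounded | $\bar d$ | $\bar d^{\,2L-1}\varepsilon$ |
| Exponential | $\log(e/s)$ | $\varepsilon\log^{2L-1}(1/\varepsilon)$ |
| Power law, $q>L-1$ | $s^{-1/q}$ | $\varepsilon^{\theta_L(q)}$ |
| Power law, $1<q\le L-1$ | $s^{-1/q}$ | $\infty$ |

**Corollary 3 (Moment threshold).** *Let $L\ge2$ and $\bar d\ge1$, and consider admissible kernels with $\|d_W\|_q\le\bar d$.*

*(a) For $q>k$, the field is Hölder in $d_{\square,1}$ with exponent $\theta_L(q)$. With fixed signals, the exponent is $\theta_{L-1}(q)$. Both exponents are optimal.*

*(b) For $1\le q\le k$, the field need not be uniformly continuous.*

*(c) If $d_{\square,1}(\mathcal Z_n,\mathcal Z)\to0$ for admissible instances and the functions $d_{W_n}^k$ are uniformly integrable, then $S_{\mathcal Z_n}\to S_{\mathcal Z}$ in $L^1$.*

**Consequence for interventions.** By Proposition 1 and duality, $\|S_{\mathcal Z}-S_{\tilde{\mathcal Z}}\|_1$ is the largest disagreement in first-order value over symmetric directions with $|V|\le1$. Both sides of Theorem 2 apply to that quantity.

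### 5.2 Three regimes of sparse sampling

Let $W_n\ge0$ and the signals be step functions on $n$ equal cells, and suppose $\rho W_n\le1$. For $u<v$, sample independently

$$A_{uv}=A_{vu}=\rho^{-1}\operatorname{Bernoulli}\big(\rho(W_n)_{uv}\big),$$

and keep the diagonal of $W_n$. The degree scale is $\kappa=n\rho$. For $q>k\ge1$, define

$$\alpha(q)=\begin{cases}\dfrac{(q-1)(q-k)}{q(2k-1)},&k<q\le k+\frac12,\\[2mm]\dfrac{q-k}{2k+1},&k+\frac12\le q\le2k+\frac12,\\[2mm]\dfrac12,&2k+\frac12\le q\le\infty.\end{cases}$$

**Theorem 4 (Sharp sampling rate).** *Let $L\ge2$ and $q>k$.*

*(a) If $\|d_{W_n}\|_q\le\bar d$ and $\kappa\ge1$, then*
$$\boxed{\mathbb E\|S_A-S_{W_n}\|_1\le C\kappa^{-\alpha(q)},}$$
*where $C$ depends only on $q$, $\bar d$, and the model data.*

*(b) For the network of Section 6.1 and every large $\kappa$, there is an instance with $n=\lceil\kappa^3\rceil$ and $\|d_{W_n}\|_q\le4$ whose expected error is at least $c_{q,L}\,\kappa^{-\alpha(q)}$.*

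Part (a) requires no relation between $\kappa$ and $\log n$. Taking $q=\infty$ and $\rho=1$ recovers the dense rate of Anonymous (2026). For $L=3$ and $q=9/2$, the rate is already $\kappa^{-1/2}$, whereas substituting $\varepsilon_W=\kappa^{-1/2}$ into the deterministic modulus gives about $\kappa^{-0.17}$.

For a fixed population, consistency needs only the $k$ moments used to define the field.

**Corollary 5 (Consistency at the threshold).** *Fix an admissible instance with $L\ge2$. Replace its signals and kernel by cell averages, cap the kernel at $1/\rho$, and sample $A$. If $\rho\to0$ and $n\rho\to\infty$, then $\|S_A-S_W\|_1\to0$ in probability.*

## 6 Extremal Populations

This section constructs the examples behind the lower bounds. Appendices A.5 and A.6 verify them.

### 6.1 A scalar test network

Take scalar features and targets, $\sigma=\tanh$, $B_0=0$, and $B_1=\beta=\tau=\mu=1$. Write $h_*=\tanh1$, $h^\ell=h_*+\xi^\ell$, and $\psi(z)=\tanh(1+z)-h_*$. Then

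$$\xi^{\ell+1}=\psi(D_W\xi^\ell),\qquad G_\ell=\psi'(D_W\xi^\ell)\in(0,1],\qquad r^k=G_kp^L,\qquad r^{\ell-1}=G_{\ell-1}D_Wr^\ell.$$

Every example reserves three isolated blocks of mass $1/8$, up to grid rounding. Two are unsupervised probes, with $\xi^0=0$ and $\xi^0=1$. Their adjoints vanish, and their states agree after layer zero. For points $v_0,v_1$ in the two probes, (2) gives $S(u,v_0)-S(u,v_1)=r^0(u)/2$. Hence

$$\|S-\tilde S\|_1\ge c\|r^0-\tilde r^0\|_1.\tag{4}$$

The third block $J$ has $\xi^0=0$. We supervise $J$ and one further set $U$, so $m=1_{J\cup U}$. The targets are $y=h_*$ on $U$ and $y=h_*+\bar m/(|J|h_*)$ on $J$. All signals are bounded by absolute constants.

If $\xi^L=0$ on $U$, then $C_{yh}=h_*^2+1=C_h+1$. Thus $R=1$ and $p^L=0$ off $J$. In general, the covariances differ from these values by $O(|U|)$, so

$$\bar m\,p^L=\xi^L+O(|U|)\quad\text{on }U.\tag{5}$$

### 6.2 A cascade of hubs

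Take blocks $U_0,\dots,U_{L+1}$ of masses $a_j$ and positive functions $o_j$ on $U_j$ for $j\le L$, with $a_{j+1}=2\int_{U_j}o_j$. Set

$$W(u,v)=W(v,u)=o_j(u)/a_{j+1}\qquad(u\in U_j,\ v\in U_{j+1}),$$

and $W=0$ elsewhere. A point of $U_j$ has degree $o_j$ toward the next block and $1/2$ toward the previous one. Put $\xi^0=1_{U_0}$ and $U=U_L$.

*The perturbation advances one block per layer without losing its order of magnitude. The backward pass then multiplies it by $o_L^k$.*

### 6.3 Hubs that amplify sampling noise

To *join $X$ to $X'$ with degree $t$* means to put weight $t/|X'|$ between them. Let

$$\ell_*=\begin{cases}L,&k+\frac12<q\le2k+\frac12\quad\text{(one hub)},\\k,&k<q\le k+\frac12\quad\text{(two hubs)},\end{cases}\qquad\Delta=\kappa^{1/(2\ell_*-1)},\qquad b=\Delta^{1-q}.$$

Join a hub $H$ of mass $\Delta^{-q}$, with degree $\Delta$, to a reservoir $\Omega$ of mass $1/4$. Put $\xi^0=\pm1$ on equal halves $\Omega_\pm$ of the reservoir. In the one-hub case, take $U=H$.

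In the two-hub case, also join $H$ with degree $\Delta$ to a block $H'$ of mass $b$. Join $H'$ with degree $\Delta'=\Delta^{1-1/q}$ to a second reservoir $\Omega'$ of mass $1/4$, and take $U=H'$. On $H$, $H'$, and $\Omega'$, put $\xi^0=0$.

*Noise at $H$ reaches order one at layer $\ell_*$. For the heaviest tails, the worst case saturates one layer early and spends the last layer reaching a larger hub.*

## 7 Discussion

The degree distribution determines the worst-case stability of edge sensitivity, and each additional layer requires one more degree moment. On a power-law class with finite mean and infinite variance, the field is Hölder at depth two, while its worst-case modulus is infinite at depth three.

Sharpness refers to the worst case over the stated classes, and particular networks or populations can behave better. The constants depend on depth. The results concern difference aggregation with one global normalization and a smooth bounded activation. Degree-normalized aggregation and repeated kernel updates are not treated.

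## References

O. Amran, T. Gilat, and R. Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.

Anonymous. Which communication routes help a GNN? A graphon theory of task-conditioned edge sensitivity. Submission to ICLR 2027, 2026.

C. Borgs, J. Chayes, H. Cohn, and Y. Zhao. An $L^p$ theory of sparse graph convergence I. *Trans. Amer. Math. Soc.*, 2019. arXiv:1401.2906.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Gittens and J. Tropp. Error bounds for random matrix approximation schemes. Preprint, 2009.

A. J. Hoffman. Three observations on nonnegative matrices. *J. Res. Nat. Bur. Standards B*, 1967.

N. Keriven, A. Bietti, and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

T. Le and S. Jegelka. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. *NeurIPS*, 2023.

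R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

D. Levin and Y. Peres. Counting walks and graph homomorphisms via Markov chains and importance sampling. *Amer. Math. Monthly*, 2017.

L. Rauchwerger and R. Levie. A note on graphon-signal analysis of graph neural networks. arXiv:2508.18564, 2025.

A. Sidorenko. A partially ordered set of functionals corresponding to graphs. *Discrete Math.*, 1994.

M. Yan, Z. Wang, and S. Tang. Zero-shot size transfer for neural ODEs on sparse random graphs: Graphon limits and adjoint convergence. arXiv:2606.26662, 2026.

## A Proofs and Technical Details

### A.1 Walk inequalities

An *envelope* is an operator $M\phi=\chi\phi+T_K\phi$, where $K\ge0$ is symmetric and $\chi\ge1+d_K$ is integrable. Write $M_K$ when $\chi=1+d_K$. Envelopes are symmetric and satisfy $M\phi\ge\phi$ for $\phi\ge0$. Also, $|D_Q\phi|\le M|\phi|$ whenever $|Q|\le K$. Put

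$$g=M1,\qquad w_j=M^j1,\qquad\Lambda_j^g(a)=\int_0^{a\wedge1}(g^*)^j.$$

The operator $P=g^{-1}M$ is a Markov kernel preserving the measure $g\,du$. For its chain $(X_s)$ started at $u$,

$$M^j\phi(u)=\mathbb E_u[g(X_0)\cdots g(X_{j-1})\phi(X_j)].\tag{6}$$

For symmetric $Q$ with $|Q|\le K$ and for $t\ge1$, define the weighted cut norm

$$N_t(Q;M)=\max_{i+j=k-1}\ \sup\{\langle a,D_Qb\rangle:\ |a|\le w_i\wedge t^i,\ |b|\le w_j\wedge t^j\},$$

where $a,b$ take values in $\mathbb R^F$. Let $N=N_\infty$ be the untruncated version, with $N=0$ if $k=0$. For step instances, we restrict $a,b$ to step functions. The proofs below respect this restriction.

**Lemma 6 (Localized walk bounds).** *Suppose $g\in L^k$.*

*(a) If $i+j=k$ and $0\le f\le1$, then $\int fw_iw_j\le\Lambda_k^g(\|f\|_1)$.*

*(b) If $k\ge1$, then $N\le N_t+(k-1)\int_{\{g>t\}}g^k$.*

*(c) If $1\le k<q<\infty$ and $g\in L^q$, there is $\Gamma\ge g$ with $\int g\Gamma^{q-1}=(k+1)\int g^q$ such that*

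- *$w_iw_j\le g\Gamma^{k-1}$ for $i+j=k$;*
- *$w_j\le\Gamma^j$ for $j\le k$;*
- *$M^jg^{1/2}\le\Gamma^{j+1/2}$ for $j\le\min(k,q-\frac12)$.*

*Proof.* (a) For $k\le1$, this is the rearrangement inequality. For $k\ge2$, apply (6) to two independent chains from $u$. The resulting product has $k$ factors, one of which is $g(u)$. The arithmetic–geometric mean inequality on the other factors gives

$$w_iw_j\le g\,\Pi(g^{k-1}),$$

where $\Pi$ is a convex combination of powers of $P$. Since $\Pi$ preserves $g\,du$, for every $t\ge1$,

$$\begin{aligned}\int fw_iw_j&\le t^{k-1}\int fg+\int g\,(g^{k-1}-t^{k-1})_+\\&\le t^k\|f\|_1+t^{k-1}\int(g-t)_++\int g\,(g^{k-1}-t^{k-1})_+\\&=t^k\|f\|_1+\int(g^k-t^k)_+.\end{aligned}$$

For $f\ne0$, choose $t=g^*(\|f\|_1)$. The last expression then equals $\Lambda_k^g(\|f\|_1)$.

(b) Put $\bar w_i=w_i\wedge t^i$. Replacing $a,b$ by $a\bar w_i/w_i$ and $b\bar w_j/w_j$ changes $\langle a,D_Qb\rangle$ by at most

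$$\langle w_i-\bar w_i,Mw_j\rangle+\langle\bar w_i,M(w_j-\bar w_j)\rangle=\langle w_i,Mw_j\rangle-\langle\bar w_i,M\bar w_j\rangle.\tag{7}$$

Distribute $(u,v)$ according to the finite measure $g(u)\,du\,P(u,dv)$, and run independent chains from both endpoints. Every visited point has marginal $g\,du$. By (6), $\bar w_i(u)\ge\mathbb E_u\prod_{s<i}(g(X_s)\wedge t)$. Hence (7) is at most the integral of

$$\prod_{s=1}^{k-1}g(Y_s)-\prod_{s=1}^{k-1}(g(Y_s)\wedge t)\le\sum_{s=1}^{k-1}g(Y_s)^{k-1}1_{\{g(Y_s)>t\}},$$

where the $Y_s$ are the $i+j$ visited points. Integrating gives the claim.

(c) Set $\Gamma^{q-1}=\sum_{s=0}^kP^s(g^{q-1})$. Invariance gives the integral identity. In each nontrivial product from (6), remove one factor $g(u)$. The remaining exponents sum to at most $q-1$. Hölder's inequality bounds the remaining expectation by $\Gamma(u)$ raised to that sum. ∎

### A.2 Proof of Proposition 1

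Use $M=M_W$. The states are uniformly bounded because $x$ and $\sigma$ are. Backward induction gives

$$|p^{\ell+1}|+|r^\ell|\le Cw_{k-\ell}\qquad(0\le\ell\le k).\tag{8}$$

Lemma 6(a) gives $w_k\in L^1$, so $S_W\in L^1$.

Let $h_t^\ell$ be the states for $W+tV$. The forward recursion makes sense for signed kernels, and

$$z_t^\ell-z^\ell=(B_0+B_1D_W)(h_t^\ell-h^\ell)+tB_1D_Vh_t^\ell.$$

It follows that $|h_t^\ell-h^\ell|\le C|t|w_{\ell-1}$ for $1\le\ell\le L$. By induction and dominated convergence, the difference quotients converge almost everywhere and in $L^1$ along any sequence $t\to0$. Their limits satisfy $\dot h^0=0$ and

$$\dot h^{\ell+1}=(1-\tau)\dot h^\ell+\tau G_\ell^\top\big[(B_0+B_1D_W)\dot h^\ell+B_1D_Vh^\ell\big].$$

Thus the covariances and the readout are differentiable. Optimality of $R$ gives $\dot\Phi=\langle p^L,\dot h^L\rangle$. Symmetry of $D_W$ gives

$$\langle p^{\ell+1},\dot h^{\ell+1}\rangle=\langle p^\ell,\dot h^\ell\rangle+\tau\langle r^\ell,D_Vh^\ell\rangle,$$

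with the first term on the right absent for $\ell=0$. All integrals converge absolutely by (8) and Lemma 6(a). Sum over $\ell$ and use

$$\langle a,D_Vb\rangle=-\tfrac12\iint V(u,v)[a(u)-a(v)]^\top[b(u)-b(v)].\tag{9}$$

This yields $\dot\Phi=-\langle S_W,V\rangle$. ∎

### A.3 Proof of the deterministic upper bound

Fix two admissible instances. Put $Q=W-\tilde W$, $M=M_{W+\tilde W}$, and $\zeta=\sum_{\ell\le k}|D_Qh^\ell|$. Define the capped errors

$$e^0=1\wedge|x-\tilde x|,\qquad e^{\ell+1}=1\wedge(e^\ell+|z^\ell-\tilde z^\ell|),\qquad f=1\wedge(e^L+|y-\tilde y|+|m-\tilde m|).$$

Finally, set

$$\hat f=\tfrac12(f+\|f\|_1),\qquad\mathcal I=\max_{i+j=k}\int\hat fw_iw_j.$$

Note that $0\le\hat f\le1$ and $\|\hat f\|_1=\|f\|_1$.

**Lemma 7 (Forward–backward comparison).** *With $C$ depending only on the model data,*

$$e^{\ell+1}\le C(Me^\ell+\zeta),\qquad\|S-\tilde S\|_1\le C\big(\mathcal I+N(Q;M)\big).$$

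*Proof.* Boundedness and Lipschitz continuity of $\sigma$ and $D\sigma$ give $|h^\ell-\tilde h^\ell|\le Ce^\ell$ and $|G_\ell-\tilde G_\ell|\le Ce^{\ell+1}$. The first claim follows from

$$D_Wh^\ell-D_{\tilde W}\tilde h^\ell=D_Qh^\ell+D_{\tilde W}(h^\ell-\tilde h^\ell).$$

The mask masses and covariances differ by at most $C\|f\|_1$. The resolvent identity and $\mu>0$ give the same bound for the readouts. Therefore $|p^L-\tilde p^L|\le C\hat f$.

For $0\le\ell\le k$, put $\phi_\ell=|p^{\ell+1}-\tilde p^{\ell+1}|+\hat fw_{k-\ell}$. Subtract the backward recursions, using (8) and $e^{\ell+1}\le2\hat f$. This gives

$$|r^\ell-\tilde r^\ell|\le C\phi_\ell,\qquad|p^\ell-\tilde p^\ell|\le CM\phi_\ell+|D_Qr^\ell|\quad(\ell\ge1).$$

Integrate the second inequality against $w_{\ell-1}$. Since $(\ell-1)+(k-\ell)=k-1$, duality and (8) bound its last term by $CN$. Symmetry of $M$ then gives

$$\int w_{\ell-1}\phi_{\ell-1}\le C\Big(\int w_\ell\phi_\ell+\mathcal I+N\Big).$$

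We start from $\int w_k\phi_k\le C\mathcal I$ and obtain $\|r^\ell-\tilde r^\ell\|_1\le C(\mathcal I+N)$ for all $\ell$. Subtracting the products in (2) gives

$$\|S-\tilde S\|_1\le C\sum_\ell\|r^\ell-\tilde r^\ell\|_1+C\int\hat fw_k,$$

which proves the second claim. ∎

**Proof of Theorem 2(a).** Here $g=1+2d_W+2d_{\tilde W}$, so $\Lambda_j^g\le3\cdot5^j\Lambda_j$. We may assume that the right side of (3) is finite and that the instances differ. Each $\Lambda_j$ in use is then nondecreasing and concave, with $\Lambda_j(0)=0$. Consequently it is subadditive and satisfies $\Lambda_j(Ca)\le C\Lambda_j(a)$ for $C\ge1$. Also $\Lambda_j(a)\ge a\wedge1$.

Coordinatewise duality and $\|d_Q\|_1\le\|Q\|_\square$ give, as in Anonymous (2026),

$$\|D_Q\phi\|_1\le(F+1)\|\phi\|_\infty\|Q\|_\square.\tag{10}$$

Thus $\|\zeta\|_1\le C\varepsilon_W$. Since $\int Me^\ell=\int ge^\ell$ and $e^{\ell+1}\le1$, Lemma 7 gives

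$$\|e^{\ell+1}\|_1\le C\big[\Lambda_1(\|e^\ell\|_1)+(\varepsilon_W\wedge1)\big].$$

By induction,

$$\|f\|_1\le C\big[\Lambda_1^{\circ L}(\varepsilon_x)+\Lambda_1^{\circ(L-1)}(\varepsilon_W)+\varepsilon_y\big].$$

Lemma 6(a) now bounds $\mathcal I$ by the right side of (3).

It remains to bound $N$ when $k\ge1$ and $\varepsilon_W>0$. If $\varepsilon_W<1$, choose $t=g^*(\varepsilon_W)\ge1$. Lemma 6(b) and (10) give

$$N\le Ct^{k-1}\varepsilon_W+k\int_{\{g>t\}}g^k\le C\Lambda_k^g(\varepsilon_W).$$

If $\varepsilon_W\ge1$, Lemma 6(a) gives $N\le\Lambda_k^g(1)$ directly. In both cases $N\le C\omega_{L-1}(\varepsilon_W)$. ∎

**Positive assertions of Corollary 3.** Take $\gamma=\max(1,d_W^*,d_{\tilde W}^*)$. Hölder's inequality gives $\Lambda_j(a)\le(1+2\bar d)^ja^{1-j/q}$ for $j\le k$, which proves the upper bounds in (a). In (c), uniform integrability makes $\Lambda_k(a)$ tend to zero as $a\to0$, uniformly over the pairs $(W_n,W)$. The same holds for $\Lambda_1\le\Lambda_k$, so (3) tends to zero. ∎

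### A.4 Proof of the sampling upper bound

We use two standard inequalities (Boucheron et al., 2013).

- **Bernstein.** Suppose $X$ is a sum of independent centered variables bounded by $b$, with total variance $v$. Then $\Pr(|X|>t)\le2\exp(-t^2/(2v+2bt/3))$. In particular, $(\mathbb E|X|^s)^{1/s}\le C_s(\sqrt v+b)$.
- **Finite maxima.** For independent uniform signs $\epsilon_i$ and a finite set $\mathcal A$ of vectors, $\mathbb E\max_{a\in\mathcal A}\sum\epsilon_ia_i\le\sqrt{2\log|\mathcal A|}\max_{\mathcal A}|a|$.

Write $W=W_n$, $\tilde W=A$, and $\delta=\kappa^{-1/2}$. By monotonicity of $L^q$ norms, we may assume $q\le2k+\frac12$. The states $h^\ell$ of $W$ are deterministic. Hence $d_A(u)-d_W(u)$ and the coordinates of $D_Qh^\ell(u)$ are independent sums with $b\le C\delta^2$ and $v\le C\delta^2d_W(u)$. For every finite $s\ge1$,

$$\big(\mathbb E[\zeta(u)+|d_A(u)-d_W(u)|]^s\big)^{1/s}\le C_s\delta\sqrt{1+d_W(u)}.\tag{11}$$

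We bound the two terms of Lemma 7 separately. Each can only increase when the envelope is enlarged.

**The term $\mathcal I$.** Use $M=M_{W+A}+\delta^{-2}\zeta^2$, where the added term acts by multiplication. Then $\zeta\le\delta g^{1/2}$. Put $Y=\int g^q\ge1$. By (11) and Minkowski's inequality,

$$(\mathbb EY^2)^{1/2}\le\int(\mathbb Eg^{2q})^{1/2}\le C\int(1+d_W)^q\le C.$$

Since the signals agree, $e^0=0$ and $f=e^L$. Lemma 7 gives, for every realization,

$$e^\ell\le1\wedge C\delta M^{\ell-1}g^{1/2}.$$

Below we use $1\wedge a\le a^\vartheta$ for $0<\vartheta\le1$.

Suppose $q\ge k+\frac12$, and put $\vartheta=(q-k)/(k+\frac12)=2\alpha\le1$. Lemma 6(c) gives

$$f\le1\wedge C\delta\Gamma^{k+1/2}\le C\delta^\vartheta\Gamma^{q-k}.$$

For $i+j=k$, it follows that

$$\|f\|_1\le\int fw_iw_j\le C\delta^\vartheta\int g\Gamma^{q-1}\le C\delta^\vartheta Y.$$

Also $\int w_iw_j\le Y$. Hence $\mathcal I\le C\delta^{2\alpha}Y^2$.

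Suppose instead that $q<k+\frac12$, and put $\vartheta=(q-1)/(k-\frac12)<1$. Apply Lemma 6(c) one layer earlier:

$$e^k\le1\wedge C\delta\Gamma^{k-1/2}\le C\delta^\vartheta\Gamma^{q-1}.$$

Then $\|f\|_1\le C\int(ge^k+\zeta)\le C\delta^\vartheta Y$. Lemma 6(a) and Hölder's inequality give

$$\mathcal I\le Y^{k/q}\|f\|_1^{1-k/q}\le C\delta^{2\alpha}Y.$$

In both cases, $\mathbb E\mathcal I\le C\kappa^{-\alpha}$.

**The term $N$.** Its weights depend on $A$. Let $A'$ be an independent copy of $A$, put $X=A'-A$, and now take $M=M_{W+A+A'}$. Every pair of test functions allowed by $M_{W+A}$ is allowed by $M$. Since $\mathbb EA'=W$,

$$\mathbb EN(W-A;M_{W+A})\le\mathbb EN(X;M).$$

Condition on $A+A'$. This fixes $M$, its function $\Gamma$, and every $|X_{uv}|$. The signs of the nonzero entries with $u<v$ remain independent and uniform. Moreover, $X_{uv}^2\le\rho^{-1}(A+A')_{uv}$. By (9),

$$\langle a,D_Xb\rangle=-n^{-2}\sum_{u<v}X_{uv}(a_u-a_v)^\top(b_u-b_v).$$

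Put $\Gamma_t=\Gamma\wedge t$. By Lemma 6(c), the constraints defining $N_t$ lie within coordinate boxes of radii $\Gamma_t(u)^i$ and $\Gamma_t(u)^j$. A bilinear form on these boxes attains its maximum at one of $4^{nF}$ vertex pairs. At each pair, the squared coefficients of the signs sum to at most

$$Cn^{-4}\rho^{-1}\sum_{u,v}(A+A')_{uv}\Gamma_t(u)^{2k-2}\le Cn^{-2}\rho^{-1}\int g\Gamma_t^{2k-2}.$$

Again let $Y=\int g^q$, which has bounded expectation by (11). The last integral is at most $Ct^{(2k-1-q)_+}Y$. The finite-maxima inequality and Lemma 6(b) give

$$\mathbb EN(X;M)\le C\delta\,t^{(2k-1-q)_+/2}+Ct^{k-q}.$$

If $q\ge2k-1$, let $t\to\infty$ to get $C\kappa^{-1/2}$. Otherwise take $t=\kappa^{1/(q-1)}$ to get $C\kappa^{-(q-k)/(q-1)}$. Both bounds suffice, because $\alpha\le\min\{\frac12,\frac{q-k}{2k-1}\}$. This proves Theorem 4(a). ∎

Applying the same symmetrization to the $4^n$ sign pairs that define the cut norm gives the familiar estimate

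$$\mathbb E\|A-W_n\|_\square\le C\delta\|W_n\|_1^{1/2}.\tag{12}$$

**Proof of Corollary 5.** The averaged signals and capped kernels converge in $L^1$. The degrees $d_{W_n}$ therefore converge to $d_W$ in $L^1$. They are dominated by the cell averages of $d_W$, which converge in $L^k$, so they also converge in $L^k$. By (11) and (12),

$$\|d_A-d_W\|_k+\|A-W\|_\square\to0\quad\text{in probability}.$$

Every subsequence has a further subsequence on which this convergence is almost sure. Corollary 3(c) applies along it. ∎

### A.5 Proof of the deterministic lower bounds

**Lemma 8 (Cascade estimate).** *Suppose the masses in Section 6.2 are smaller than a suitable constant depending only on $L$. Form $\tilde{\mathcal Z}$ either by setting $\xi^0=0$ on $U_0$, or by deleting the weights between $U_0$ and $U_1$. The respective distances are $\varepsilon_x=a_0$ and $\varepsilon_W=a_1$. In both cases,*

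$$\|S-\tilde S\|_1\ge c_L\int_{U_L}o_L^k.$$

*Proof.* The distances follow from the definition of the cascade. In either comparison instance, $\tilde\xi^\ell=0$ for $\ell\ge1$. Hence $\tilde r^0=0$ on the cascade.

In the original instance, induction shows that $\xi^\ell$ vanishes on $U_j$ for $j>\ell$ and equals $t_\ell$ on $U_\ell$, where

$$t_0=1,\qquad t_{\ell+1}=\psi(t_\ell/2)\in(0,1).$$

Thus all gates on $U_L$ are at least $\psi'(1/2)$. By (5), $p^L\ge t_L/2$ on $U_L$ when $a_L$ is small. On the other cascade blocks, $p^L=0$.

Let $s=(-1)^{j-L}$ on $U_j$. The cascade is bipartite, so $D_W(s\phi)=-s(d_W+T_W)\phi$. Since the gates are positive, the backward recursion has no cancellation:

$$|r^{\ell-1}|=G_{\ell-1}(d_W+T_W)|r^\ell|\ge G_{\ell-1}d_W|r^\ell|.$$

Therefore $|r^0|\ge c_Lo_L^k$ on $U_L$, and (4) completes the proof. ∎

**Proof of Theorem 2(b).** First suppose $\gamma\in L^k$. Put $\lambda=L+1$, identify $U_j$ with $(0,a_j)$, and take $o_j(s)=\gamma(\lambda s)/2$. Then

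$$\lambda a_{j+1}=\Lambda_1(\lambda a_j),\qquad\int_{U_L}o_L^k=2^{-k}\lambda^{-1}\Lambda_k(\lambda a_L).$$

All masses tend to zero with $a_0$. The degree is at most $\gamma(\lambda s)$ on each of the $\lambda$ blocks $U_0,\dots,U_L$, and at most $1/2$ elsewhere. Thus both $W$ and its comparison kernel lie in $\mathcal K_\gamma$.

For the input perturbation, choose $\lambda a_0=\varepsilon$. For the kernel perturbation, choose $a_0$ so that $\Lambda_1(\lambda a_0)=\varepsilon$. Lemma 8 gives the two stated bounds.

If $\gamma\notin L^k$, apply the construction to $\gamma\wedge t$. The threshold $\varepsilon_0$ can be chosen independently of $t$, because $\Lambda_1$ dominates its truncated version. Both lower bounds are at least $c_L\int_0^\varepsilon(\gamma\wedge t)^k$, which diverges as $t\to\infty$. ∎

**Sharpness in Corollary 3.** Take $o_j\equiv c_0a_j^{-1/q}$, with $c_0=c_0(L)$ small. Then

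$$a_{j+1}=2c_0a_j^{1-1/q}\le2c_0,\qquad\|d_W\|_q\le(L+1)c_0+\tfrac12\le1.$$

Lemma 8 gives an error of at least $c\,a_L^{1-k/q}$, and

$$a_L^{1-k/q}\asymp a_0^{\theta_L(q)}\asymp a_1^{\theta_{L-1}(q)}.$$

This proves optimality in (a). For $q=k$, the error stays bounded below as $a_0\to0$. The same examples belong to every class with smaller $q$, which proves (b). ∎

### A.6 Proof of the sampling lower bounds

Let $n=\lceil\kappa^3\rceil$ and $\kappa\to\infty$. Round blocks to unions of cells, keeping paired halves equal. The notation $\tilde O$ hides powers of $\log n$, and $\eta$ denotes a small positive constant depending only on $q$ and $L$.

Let $\mathcal E$ be the event that, for each node and each block, a sampled degree with mean $\lambda>0$ equals

$$\lambda+O\big(\sqrt{\lambda\log n/\kappa}\big).\tag{13}$$

Paired halves count as separate blocks. In each example below, every such $\kappa\lambda$ is at least a positive power of $\kappa$. Bernstein's inequality and a union bound therefore give $\Pr(\mathcal E)\to1$, and the relative errors in (13) are polynomially small.

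**The regime $q\ge2k+\frac12$.** Let $|U|=1/2$, $W=1_{U\times U}$, and $\xi^0=0$ on $U$. Change the target on the two halves of $U$ to $h_*\pm1$, which preserves its mean. For both $A$ and $W$, we have $R=1$. On $U$,

$$r^0=\psi'(0)^LD^kp,\qquad p=\mp1/\bar m,$$

where $D$ is the corresponding difference operator.

Put $Q=A-W$. On mean-zero functions supported in $U$, the operator $D_W$ is multiplication by $-|U|$. The operator $D_Q$ preserves this space. Hence

$$D_A^kp-D_W^kp=\sum_{j=1}^k\binom kj(-|U|)^{k-j}D_Q^jp.$$

On $\mathcal E$, the degrees are bounded and $\|D_Qp\|_\infty=o(1)$. By (10) and (12), the terms with $j\ge2$ have expected $L^1$ norm $o(\kappa^{-1/2})$ on $\mathcal E$. For each $u\in U$, the variable $\sqrt\kappa\,D_Qp(u)$ is a scaled centered binomial with a nondegenerate Gaussian limit. The term $j=1$ therefore contributes at least $c\kappa^{-1/2}$. Now apply (4).

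**The hub examples: admissibility.** In Section 6.3, $\Delta^q\le\kappa^{3/2}$ and all weights are $O(\Delta^q)$. Thus all edge probabilities tend to zero, and each block contains at least $c\kappa^{3/2}$ cells. The mean reverse degrees are asymptotic to

- $4b$ from $\Omega$ to $H$;
- $1$ from $H'$ to $H$;
- $4b\Delta'=o(1)$ from $\Omega'$ to $H'$.

Therefore $\|d_W\|_q\le3+o(1)$. The smallest nonzero mean degree has order $b$, and $\kappa b=\Delta^{2\ell_*-q}\ge\Delta^{1/2}$, as needed for (13).

**Forward pass at $H$.** Write $D,T,d$ for the sampled operators and degree. For $u\in H$, put

$$Z_u=\Delta^{\ell_*-1}D\xi^0(u)=\sqrt{\kappa/\Delta}\;D\xi^0(u).$$

These variables are independent and identically distributed across cells. They depend only on edges between $H$ and $\Omega$, and converge in law to a standard Gaussian $Z$. On $\mathcal E$, they are $\tilde O(1)$.

Let $c_1=-\psi'(0)$ in the one-hub case and $c_1=-2\psi'(0)$ in the two-hub case. We claim that on $\mathcal E$, uniformly over nodes and for $1\le\ell\le\ell_*$,

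$$\begin{aligned}D\xi^{\ell-1}&=\Delta^{\ell-\ell_*}\big[c_1^{\ell-1}Z_u+O(\Delta^{-\eta})\big]&&\text{on }H,\\D\xi^{\ell-1}&=\tilde O(\Delta^{\ell-1-\ell_*})&&\text{on }H'\cup\Omega',\\D\xi^{\ell-1}&=O(b)&&\text{on }\Omega.\end{aligned}\tag{14}$$

The third line follows from boundedness of the states. The first two hold at $\ell=1$ by definition. Assume they hold at some $\ell<\ell_*$, and recall that $|\xi^\ell|\le|D\xi^{\ell-1}|$.

On $H'\cup\Omega'$, the degree toward $H$ is $O(1)$ and all other degrees are $O(\Delta)$. This gives the second line at $\ell+1$.

On $H$, write $D\xi^\ell=-d\xi^\ell+T\xi^\ell$. Since $D\xi^{\ell-1}=\tilde O(\Delta^{-1})$, Taylor's formula and (13) show that $-d\xi^\ell$ has the required form. It remains to prove

$$T\xi^\ell=O(\Delta^{\ell+1-\ell_*-\eta}).$$

The contribution of $H'$ is $\tilde O(\Delta^{\ell-\ell_*})$. The contribution of $\Omega$ is $O(\Delta^{2-q})$, which suffices whenever $\ell_*-\ell+1\le k$, because $q>k$.

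The only remaining case is $\ell=1$ with one hub. Let $\lambda\asymp b$ be the mean degree on $\Omega$. On $\Omega_\pm$,

$$\xi^1=\mp\psi'(0)\lambda+\tilde O\big(\sqrt{b/\kappa}+b^2\big).$$

On $H$, we have $T\xi^0=\tilde O(\Delta^{-k})$. Using $\kappa=\Delta^{2k+1}$,

$$T\xi^1=\tilde O\big(b\Delta^{-k}+\Delta^{1/2-k}+\Delta^{3-2q}\big)=O(\Delta^{1-k-\eta}).$$

The last step holds because $3-2q<2-2k\le1-k$. This proves (14). The same argument applies to the mean kernel with $Z_u=0$.

**The last forward layer.** Put $c_2=c_1^{\ell_*-1}\ne0$, and let $\Xi=D\xi^k$ on $U$. By (14), $D\xi^\ell=o(1)$ on $U$ for $\ell<k$.

With one hub, $\Xi(u)=c_2Z_u+o(1)$ on $\mathcal E$. With two hubs, (14) and $\Delta'/\Delta=\Delta^{-1/q}$ give

$$\Xi(v)=\frac1n\sum_{u\in H}A_{vu}\psi(c_2Z_u)+o(1)\qquad(v\in H')$$

on $\mathcal E$. The summands are independent, and $A_{vu}$ is independent of $Z_u$. The sum has variance $O(1/\kappa)$, and its mean tends to $\mathbb E\psi(c_2Z)$. This limit is negative, because for $z\ne0$,

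$$\psi(z)+\psi(-z)=\frac{2\sinh2}{\cosh2+\cosh2z}-2\tanh1<0.$$

In both cases, the sampled $\Xi$ converges in law to a variable that is almost surely nonzero. For the mean kernel, $\Xi=o(1)$.

**Backward pass.** Let $\Delta_U=\Delta$ with one hub and $\Delta_U=\Delta'$ with two. By (5),

$$r^k=\bar m^{-1}\psi'(\Xi)\psi(\Xi)+o(1)\quad\text{on }U,$$

and $r^k=0$ on the rest of its component. We claim that, for $0\le j\le k$, uniformly on $\mathcal E$ and also for the mean kernel,

$$r^{k-j}=(-\psi'(0)\Delta_U)^j\big(r^k+o(1)\big)\quad\text{on }U,\tag{15}$$

while $r^{k-j}=o(\Delta_U^j)$ on the reservoir of $U$.

Proceed by induction. The reservoir bound propagates because its degrees are $o(1)$. On $U$, the degree is $\Delta_U(1+o(1))$ and the gates below layer $k$ are $\psi'(0)+o(1)$. The diagonal part of $D$ therefore gives the leading term at step $j+1$, and the reservoir contributes $o(\Delta_U^{j+1})$.

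With two hubs, there is also a contribution from $H$. All degrees are $O(\Delta)$, so $r^{k-j}=O(\Delta^j)$ everywhere. The degree from $H'$ to $H$ is $O(1)$, so this contribution is $O(\Delta^j)$. It is $o((\Delta')^{j+1})$ because $j+1\le k<q$. This proves (15).

Taking $j=k$, each cell of $U$ satisfies $|r_A^0-r_W^0|\ge c\Delta_U^k$ with probability bounded away from zero. Since $|U|\sim\Delta_U^{-q}$, inequality (4) gives

$$\mathbb E\|S_A-S_W\|_1\ge c\,\Delta_U^{k-q}=c\,\kappa^{-\alpha(q)}.$$

This proves Theorem 4(b). ∎
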